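# The Price of Sampling Neighbors in Pseudo-Label Distillation: A Tight Risk Floor and Contraction Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for model-agnostic federated learning rely on students that improve on their teachers' pseudo-labels. The analysis of COSMOS obtains this improvement from a theorem about a regularizer that checks every transformation of an input. The algorithm itself checks only a finite sample of neighbors. We determine what this sampling costs.

Suppose each input has at most $\Delta$ neighbors, $s$ of them are sampled, and the true labeling has robustness loss $\rho$. Put $L=\log\Delta/\log(s+1)$. Under expansion, the best fixed sampling rule has worst-case risk $\Theta(\min\{1,\rho L\})$, and neither a larger regularization weight nor more rounds improves it. For the summed penalty of COSMOS, the answer is $\Theta(\min\{1,\rho\log\Delta\})$ for every $s$. These bounds follow from a sharp sparsification theorem: sampling $s$ neighbors per vertex of a vertex expander can preserve expansion of order $1/L$, and in general no more.

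We then give a rule that reweights neighbors using earlier pseudo-labels. It lowers the floor to $O(\rho)$ and halves the excess risk every $O(L)$ rounds. This rate is optimal among local rules with bounded regularization weight.

## 1 Introduction

Federated clients with private architectures cannot exchange parameters, so they exchange pseudo-labels on public data. Wei et al. [2] explain how a student can become more accurate than these pseudo-labels. They assume that the data *expand*, meaning that every small set has a much larger neighborhood. They also penalize the student at an input if it is inconsistent on any transformation of that input. A student that copies the teacher's mistakes must then pay along the whole boundary of the mistaken region.

Rachmut et al. [1] use this theorem to derive exponential risk contraction for their framework COSMOS. Their algorithm does not evaluate the worst-case penalty. It draws a finite set $S$ from the neighborhood of each input and sums a loss over $S$. The difference matters: expansion only promises that a boundary point has one neighbor in the mistaken region, and a sample may miss it. Since the rule for drawing $S$ is left open in [1], a good rule might close the gap. We therefore ask:

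*If only $s$ neighbors of each input enter the objective, and they are chosen as well as possible, what risk can distillation guarantee? Do more rounds help?*

Both answers depend on the neighborhood size $\Delta$ through
$$L=\frac{\log\Delta}{\log(s+1)}.$$
For perturbation balls in a discretized input space, $\log\Delta$ can be of the order of the dimension, so $L$ can be large. We make three contributions.

1. **Tight Risk Floor.** The best fixed sampling rule has worst-case risk $\Theta(\min\{1,\rho L\})$ (Theorems 1 and 2). Matching the $O(\rho)$ floor of the worst-case penalty takes $s=\Delta^{\Omega(1)}$ neighbors, and any fixed positive power of $\Delta$ suffices.
2. **Sparsification of Vertex Expanders.** The expansion that can be guaranteed with $s$ sampled neighbors per vertex is $\Theta(1/L)$ (Lemmas 1 and 2). Earlier reweighting theorems correspond to $s=1$.
3. **Contraction with Sampled Neighbors.** An adaptive rule reaches risk $O(\rho)$ in $O(L\log(1/\rho))$ distillation steps, even for $s=1$. Local rules with bounded weight need this many steps (Theorems 3 and 4).

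## 2 Related Work

**Self-Training under Expansion.** For expansion factor $c>3$ and a teacher of risk $\epsilon$, Wei et al. [2] bound the student's risk by $(2\epsilon+2c\rho)/(c-1)$. Cai et al. [3] obtain $O(\rho)$ in one step by constraining the consistency loss. Both use worst-case consistency.

Lang et al. [4] handle average-case consistency by strengthening the assumption to *robust expansion*. HaoChen et al. [5] similarly assume conductance bounds on a weighted augmentation graph. We assume only ordinary expansion and ask what it implies for a sampled penalty. Penalizing the worst of several random augmentations is an existing practical technique [6].

**Reweighting Vertex Expanders.** Improving on Olesker-Taylor and Zanetti [7], Kwok et al. [8] and Jain et al. [9] show that a graph with vertex expansion $\psi$ can be reweighted to have spectral gap $\Omega(\psi^2/\log\Delta)$. This gives the case $s=1$ of Lemma 1 when all sets of mass at most $1/2$ expand. The logarithm is optimal for the spectral gap [8]. A small gap yields a sparse cut only after a square root, so that result does not imply Lemma 2 even for $s=1$.

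Our proof of Lemma 1 follows the duality and projection scheme of [8,10], with a Poisson projection in place of a Gaussian one. Our hard graph adapts the product gadget of Louis et al. [10], adding rare jumps so that its coordinate cuts also expand. We analyze it through reverse hypercontractivity [11] in its entropic form [12], using Marton's sequential coupling [13]. We need an exponent that is logarithmic in $s$ and independent of the alphabet size, and we prove this directly. The final peeling step is standard [14] and also appears in recent work on reweighted mixing [15].

**Reductions for Robust Learning.** Multiplicative weights over perturbations are due to Feige et al. [16]. Montasser et al. [17] reduce supervised robust learning to a number of non-robust learning calls that scales as $\log^2\Delta$, and show that $\Omega(\log\Delta)$ calls are necessary. Our adaptive rule uses the same kind of update without true labels. To make its regret proportional to the teacher's risk, we compare it with a fractional matching, a device familiar from LP decoding [18].

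## 3 Model

We isolate the distillation step of [1], in the population and hard-label form on which its contraction argument rests. Let $P$ be a distribution on a finite input space $\mathcal X$. Each $x$ has a neighborhood $\mathcal N(x)\ni x$ of size at most $\Delta$, and the neighbor relation is symmetric. Put $\mathcal N(V)=\bigcup_{x\in V}\mathcal N(x)$. For classifiers $f,h:\mathcal X\to[M]$, let $d(h,f)=P(h\ne f)$. The true labeling is $y$, and the risk is $R(h)=d(h,y)$.

Fix $1\le s<\Delta$, so that $L\ge1$. An *$s$-sampler* $\sigma$ assigns to each $x$ a random $s$-tuple $S(x)$ of points of $\mathcal N(x)$. Repetition and dependence are allowed. Its penalty is
$$r_\sigma(h)=\Pr_{x\sim P,\ S(x)}\big[h(x')\ne h(x)\text{ for some }x'\in S(x)\big].$$
A *distillation step* with teacher $f$ returns a minimizer of
$$J(h)=d(h,f)+\lambda\,r_\sigma(h)\tag{1}$$
over a hypothesis class containing $y$. In keeping with the model-agnostic setting, the class is otherwise arbitrary, is unknown to the sampler, and may change between steps. Our upper bounds use only $J(h)\le J(y)$.

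COSMOS sums the disagreements over $S(x)$. In expectation this sum equals $s\,r_{\sigma'}(h)$, where the $1$-sampler $\sigma'$ picks a uniform entry of $S(x)$. Every $1$-sampler arises in this way. Thus **the summed penalty is the case $s=1$ of (1), with weight $\lambda s$.**

**Learning Objective:** Starting from a teacher $f_0$, we want small risk after $T$ steps. With several clients, the personalization risk is the average of their risks. We omit the supervised local update, which [1] assumes only to be harmless.

## 4 Algorithmic Approach

### 4.1 Fixed Sampling

A *fixed* sampler may be designed with full knowledge of $P$ and $\mathcal N$, but does not depend on labels or pseudo-labels. Every step uses it, with fresh draws, and each student becomes the next teacher. Uniform rejection sampling is one example.

### 4.2 Adaptive Sampling

Our adaptive rule runs in epochs of $K$ steps. Epoch $j$ uses the teacher $f_{j-1}$ throughout and begins with weights $w_x(x')=1$ for all $x'\in\mathcal N(x)$. It repeats Steps 1 and 2 for $t=1,\dots,K$ and then performs Step 3.

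**Step 1: Distillation.** Let $S(x)$ consist of $s$ independent neighbors drawn proportionally to $w_x$. Minimize (1) to obtain $h_t$.

**Step 2: Reweighting.** Multiply $w_x(x')$ by $s+1$ whenever $h_t(x')\ne h_t(x)$.

**Step 3: Aggregation.** Let $f_j$ be the plurality vote of $h_1,\dots,h_K$.

We call a rule *local* if it has two properties:

- Two neighbors of $x$, other than $x$ itself, that have so far received identical labels are equally likely to appear in $S(x)$.
- Every teacher, and the final output, gives each point a label that it has received from $f_0$ or an earlier student.

The rule above is local. Here $s$ counts the neighbors in the training objective. Drawing them may require evaluating earlier models on more neighbors.

## 5 Personalization Guarantees

**Notation:** Logarithms are natural. Unless stated otherwise, implicit constants depend only on the parameters $b,c$ below. A graph with the uniform measure is an *$\ell$-expander* if $P(\mathcal N(V))\ge\min\{\ell P(V),1-1/\ell\}$ for all $V$. All proofs are in Appendix B.

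### 5.1 Data and Pseudo-Label Conditions

Fix $c>2$ and $b>0$ with $bc<1$.

**Condition 1 (Expansion).** $P(\mathcal N(V))\ge c\min\{P(V),b\}$ for every $V\subseteq\mathcal X$.

**Condition 2 (Robustness).** The points $x$ for which $y$ is not constant on $\mathcal N(x)$ have mass at most $\rho$.

**Condition 3 (Initial teacher).** $R(f_0)\le b$.

For distributions with densities, Condition 1 is the usual $(b,c)$-expansion. In [1,2] it is imposed within each class. If every class has mass at least $p$, the classwise condition implies ours with $bp$ in place of $b$. Our hard instances satisfy both versions. We do not impose the parametric convexity and margin conditions of [1].

### 5.2 Sparsification

**Lemma 1.** *Let $0<\beta<\beta'\le1$ and $0<\psi\le1$. Suppose that $P(\mathcal N(V)\setminus V)\ge\psi P(V)$ whenever $P(V)\le\beta'$. Then there is an $s$-sampler with*
$$r_\sigma(\mathbf 1_V)\ge\frac{\kappa}{L}\,P(V)\qquad\text{whenever }P(V)\le\beta,$$
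*where $\kappa>0$ depends only on $\psi,\beta,\beta'$.*

**Lemma 2.** *For each $\ell\ge2$ there is a constant $C_\ell$ with the following property. For all integers $s,k\ge1$ and $q\ge2$, there is an $\ell$-expander $G$ with neighborhoods of size at most $(s+1)^{C_\ell k}$, and a list $\mathcal A$ of vertex sets, such that:*

1. *Each vertex lies in a $1/q$ fraction of the sets, and each set has measure at most $4/(3q)$.*
2. *For any vertex and any $s$ of its neighbors, at most a $6/(kq)$ fraction of the sets separate the vertex from one of those neighbors.*

Taking $q=2$ and $k=\Theta(L)$ shows that Lemma 1 is tight. In particular, every spanning subgraph of this expander with maximum degree $s$ has a balanced cut with only an $O(1/L)$ fraction of the vertices on its boundary.

### 5.3 Risk Floor

**Theorem 1.** *Under Conditions 1–3, there are a fixed $s$-sampler and a weight $\lambda=\Theta(L)$ for which one distillation step gives risk $O(\rho L)$.*

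**Theorem 2.** *There are constants $L_0,\varepsilon_0>0$ such that the following hold whenever $L\ge L_0$.*

*(a) For each $0<\rho\le b/2$ there is a space satisfying Condition 1 with this property. For every fixed $s$-sampler, there are $y,f_0$ satisfying Conditions 2 and 3 such that*
$$R(f_0)\ge\varepsilon_0\min\{1,\rho L\}$$
*and, for every $\lambda\ge0$, distilling $f_0$ over the class $\{y,f_0\}$ returns $f_0$.*

*(b) There is a space satisfying Condition 1, with $y$ constant, with this property. For every fixed $s$-sampler, there is $f_0$ satisfying Condition 3 such that all iterates have risk at least $\varepsilon_0$. This holds for every fixed $\lambda\le\varepsilon_0L$ and every fixed class containing $f_0$, including the class of all functions.*

Part (a) shows that the floor of Theorem 1 survives any weight and any number of rounds. For the summed penalty it equals $\Theta(\min\{1,\rho\log\Delta\})$, however many neighbors are drawn. By part (b), that penalty needs $\lambda s=\Omega(\log\Delta)$ to escape constant risk, even when $\rho=0$. Both obstructions occur with a single client whose distribution equals the public one.

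### 5.4 Risk Contraction

**Theorem 3.** *Assume Conditions 1–3. Let $\lambda\ge4/c$ and*
$$K=\Big\lceil\frac{8cL}{c-2}\Big\rceil,\qquad \rho^*=\frac{4(\lambda c+2)}{c-2}\,\rho .$$
*If $\rho^*\le b$, the adaptive rule satisfies $R(f_j)\le2^{-j}R(f_0)+\rho^*$ for all $j$.*

For $c\ge3$, this includes the weight $\lambda=2c/(c+1)$ used in the analysis of [1].

**Theorem 4.** *For each $\lambda_0>0$ there are constants $L_0,C$, depending on $b,c,\lambda_0$, with the following property. For all $L\ge L_0$ and $T\ge1$, there are an instance satisfying Conditions 1–3 with $\rho=0$, and a sequence of classes containing $y$, on which every local rule with weights at most $\lambda_0$ has risk at least $e^{-C(1+T/L)}$ after $T$ steps.*

Averaging Theorem 3 over clients gives the federated statement.

**Corollary 1 (Personalization Risk Bound).** *Suppose each of $N$ clients runs the adaptive rule on its own distribution $\mathcal D_i$, as with exact importance weights, and satisfies the hypotheses of Theorem 3. After $T$ steps, the personalization risk is at most*
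$$2^{-\lfloor T/K\rfloor}\,\frac1N\sum_{i=1}^N R_{\mathcal D_i}(f_{i,0})+\rho^* .$$

## 6 Conclusion

Sampling neighbors costs a factor $\log\Delta/\log(s+1)$. A fixed sampler pays it in risk, and an adaptive local sampler can pay it in rounds instead. Our results concern population objectives and do not address clustering error or public data outside a client's support. Two questions remain. Can the sampler of Lemma 1 be found efficiently for general $s$? Does Theorem 4 hold with one hypothesis class shared by all steps?

## A Notation Table

| Notation | Description |
|---|---|
| $P,\ y,\ R$ | Input distribution, true labeling, risk |
| $\mathcal N(x),\ \Delta$ | Neighborhood of $x$, bound on its size |
| $s,\ \sigma,\ r_\sigma$ | Number of sampled neighbors, sampler, sampled penalty |
| $L$ | $\log\Delta/\log(s+1)$ |
| $b,\ c,\ \rho$ | Expansion scale, expansion factor, robustness loss |
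| $\lambda,\ K,\ T$ | Regularization weight, steps per epoch, total steps |

## B Omitted Proofs

### B.1 Proof of Lemma 1

Let $\mathcal V$ be the family of sets with $0<P(V)\le\beta$. Apply the minimax theorem to the finite game with payoff $r_\sigma(\mathbf 1_V)/P(V)$. It then suffices to fix a measure $\pi$ on $\mathcal V$ with $\sum_V\pi(V)P(V)=1$ and find a sampler with $\sum_V\pi(V)r_\sigma(\mathbf 1_V)\ge\kappa/L$.

**The sampler.** Let $\mathrm{Sep}(x,x')$ be the family of sets containing exactly one of $x,x'$. Choose $S(x)$ to maximize
$$\eta(x)=\pi(\mathcal W_x),\qquad \mathcal W_x=\bigcup_{x'\in S(x)}\mathrm{Sep}(x,x').$$
We must bound $\bar\eta=\mathbb E_P\eta$ from below. Deleting a suitable entry of $S(x)$ loses at most $\eta(x)/s$. That entry could be replaced by any $x'\in\mathcal N(x)$, so maximality gives
$$\pi(\mathrm{Sep}(x,x')\setminus\mathcal W_x)\le\eta(x)/s.\tag{2}$$

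Put $p(x)=\pi\{V:x\in V\}$. Then $\mathbb E_Pp=1$, and $|p(x)-p(x')|\le\eta(x)$ for $x'\in\mathcal N(x)$.

Suppose first that $P(p>1/2)\le\beta'$. Apply expansion to the sets $\{p>u\}$ for $u\ge1/2$. A point $x$ is on the outer boundary of such a set only if $p(x)\le u<p(x)+\eta(x)$. Integrating over $u$ gives $\bar\eta\ge\psi\,\mathbb E_P(p-1/2)_+\ge\psi/2$, which suffices. From now on, assume $P(p>1/2)>\beta'$.

**A random function with small increments.** Fix $\delta\in(0,1)$ with $\beta/(1-\delta)+\delta\le(1-\delta)\beta'$, and set
$$w=\frac{2L}{\psi\delta\beta'}\ge1,\qquad t=\frac{50w^2}{\delta^3}.$$
Let $Z_V^+,Z_V^-$ be independent Poisson variables of mean $t\pi(V)/2$. Define
$$F=\sum_V(Z_V^+-Z_V^-)\mathbf 1_V,\qquad \nabla(x)=\max_{x'\in\mathcal N(x)}|F(x')-F(x)|.$$

The sets in $\mathcal W_x$ contribute at most $t\eta(x)$ to $\mathbb E\nabla(x)$. By (2), the other sets contribute to $|F(x')-F(x)|$ at most a Poisson variable $Y_{x'}$ of mean at most $t\eta(x)/s$. Since $\mathbb E(s+1)^{Y_{x'}}\le e^{t\eta(x)}$, Jensen's inequality gives
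$$\mathbb E\max_{x'}Y_{x'}\le\frac{\log\Delta+t\eta(x)}{\log(s+1)}.$$
Therefore
$$\mathbb E\nabla(x)\le L+3t\eta(x).\tag{3}$$

**The function is spread out.** Call $x$ *isolated* if $P\{z:|F(z)-F(x)|\le2w\}\le\beta'$. Fix $x$ with $p(x)>1/2$. We have $\mathbb E_{z\sim P}\,\pi\{V:x,z\in V\}\le\beta p(x)$. By Markov's inequality, $\pi(\mathrm{Sep}(x,z))\ge\delta/2$ for all $z$ outside a set of mass at most $\beta/(1-\delta)$.

For such $z$, the integer $F(z)-F(x)$ has characteristic function $e^{-\mu(1-\cos\theta)}$ with $\mu\ge t\delta/2$. Fourier inversion, with $1-\cos\theta\ge\theta^2/5$ on a period centered at zero, bounds each point probability by $\mu^{-1/2}$. Hence
$$\Pr[|F(z)-F(x)|\le2w]\le5w\sqrt{2/(t\delta)}=\delta.$$
The expected mass in the definition of isolation is thus at most $(1-\delta)\beta'$, so $x$ is isolated with probability at least $\delta$. It follows that $\mathbb E\,P(\text{isolated})\ge\delta\beta'$.

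**Applying expansion.** For $u\in\mathbb R$, let $U_u=\{x:|F(x)-u|\le w\}$. Any $U_u$ containing an isolated point has mass at most $\beta'$, so it expands. Each $x$ lies in $U_u$ for a set of $u$ of length $2w$. It lies in $\mathcal N(U_u)\setminus U_u$ for a set of length at most $2\nabla(x)$. Integrating over $u$ gives
$$w\psi\,P(\text{isolated})\le\mathbb E_P\nabla.$$
Taking expectations and using (3), we get $2L=w\psi\delta\beta'\le L+3t\bar\eta$. Thus
$$\bar\eta\ge\frac{L}{3t}=\frac{\psi^2\delta^5\beta'^2}{600L}.\qquad\square$$

### B.2 Proof of Lemma 2

Let $\nu$ be uniform on $\Omega=[q]\times[q]\times[k]$. A state $(u,v,i)$ belongs to *block* $u$, and it is a *port* if $i=1$. We use two laws on pairs of states:

- $W$ is the law of two uniform states conditioned to share a block.
- $\Sigma$ is the law of $((u,v,1),(v,u,1))$ for independent uniform $u,v$.

Define
$$\Gamma=\frac13W+\frac1{3k}\Sigma+\frac1{3sk}\,\nu\otimes\nu+\Gamma_{\rm diag}.$$
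Each of the first three terms has both marginals equal and at most $\nu/3$. We choose $\Gamma_{\rm diag}\ge0$ on the diagonal so that both marginals of $\Gamma$ are $\nu$.

**Lemma 3.** *There is an absolute constant $C$ such that, with $\Lambda=Ck\log(s+1)$, all $D\ge1$ and $A,A'\subseteq\Omega^D$ satisfy*
$$\Gamma^{\otimes D}(A\times A')\ge\big(\nu^{\otimes D}(A)\,\nu^{\otimes D}(A')\big)^{\Lambda}.$$

*Proof.* We show that any distributions $\alpha=(1+a)\nu$ and $\alpha'=(1+a')\nu$ have a coupling $\gamma$ with
$$\mathrm{KL}(\gamma\|\Gamma)\le\Lambda H,\qquad H=\mathrm{KL}(\alpha\|\nu)+\mathrm{KL}(\alpha'\|\nu).\tag{4}$$

To see that this suffices, couple the uniform laws on $A$ and $A'$ one coordinate at a time, applying (4) to their conditional laws. By the chain rule, the resulting coupling has divergence from $\Gamma^{\otimes D}$ at most $-\Lambda\log(\nu^{\otimes D}(A)\nu^{\otimes D}(A'))$. It is supported on $A\times A'$, so its divergence is at least $-\log\Gamma^{\otimes D}(A\times A')$.

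In proving (4), $\lesssim$ hides absolute constants. Primed functions take the second state as their argument. Let $\varphi(t)=t\log t-t+1$ and $\Phi(t)=t\log(1+t)$. The function $\Phi$ is increasing and convex on $[0,\infty)$, and
$$\Phi(t+t')\le2\Phi(t)+2\Phi(t'),\qquad \Phi(|t|)\le2\varphi(1+t)\ \ (t\ge-1).$$
In particular, $\mathbb E_\nu\Phi(|a|)+\mathbb E_\nu\Phi(|a'|)\le2H$.

**Truncation.** Let $\tau=1/(108k)$, and put
$$a_0=a\mathbf 1_{|a|\le\tau}-\mathbb E[a\mathbf 1_{|a|\le\tau}],\qquad z=|a-a_0|.$$
Since $\mathbb Ea=0$, we have $z\le|a|\mathbf 1_{|a|>\tau}+\mathbb E[|a|\mathbf 1_{|a|>\tau}]$. Also $t\le\Phi(t)/\log(1+\tau)$ for $t>\tau$, and $t^2\le2\Phi(t)$ for $t\le1$. These facts give
$$|a_0|\le2\tau,\qquad \mathbb Ea_0^2\lesssim H,\qquad \mathbb Ez\lesssim kH,\qquad \mathbb E\Phi(z)\lesssim H.\tag{5}$$
Define $a_0'$ and $z'$ in the same way.

**Small deviations pass through ports.** Let $\bar a_0(u)$ and $\bar a_0'(u)$ be the means on block $u$. Their difference $e=\bar a_0-\bar a_0'$ has mean zero. Put
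$$a_1(u,v,i)=a_0(u,v,i)-ke(u)\mathbf 1_{i=1},\qquad a_1'(u,v,i)=a_0'(u,v,i)-ke(v)\mathbf 1_{i=1}.$$
Both functions have mean $\bar a_0'(u)$ on block $u$. With $u$ denoting the block of the first state, consider the signed measure
$$e(u)\,\Sigma+\big(a_1+a_1'-\bar a_0'(u)\big)W.$$
Its first term has marginals $(a_0-a_1)\nu$ and $(a_0'-a_1')\nu$. Its second term has marginals $a_1\nu$ and $a_1'\nu$.

Let $w$ be its density with respect to $\Gamma$. From $\Sigma\le3k\Gamma$ and $W\le3\Gamma$ we get $|w|\le27k\cdot2\tau=1/2$. Using also $\mathbb E(ke\mathbf 1_{i=1})^2=k\mathbb Ee^2$, we get
$$\int w^2\,d\Gamma\le6k\,\mathbb Ee^2+6\int(a_1+a_1'-\bar a_0')^2\,dW\lesssim kH.\tag{6}$$
Thus $\gamma_0=(1+w)\Gamma$ is a coupling of $(1+a_0)\nu$ and $(1+a_0')\nu$.

**Thinning.** Let
$$\gamma_1=\min\Big\{1,\frac{1+a}{1+a_0}\Big\}\min\Big\{1,\frac{1+a'}{1+a_0'}\Big\}\,\gamma_0 .$$
Its marginals are $\alpha-p\nu$ and $\alpha'-p'\nu$ for some $p,p'\ge0$ with a common mean $m$. The density of $\gamma_0-\gamma_1$ with respect to $\Gamma$ is at most $3(z+z')$. Hence
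$$p\le4z+3\,\mathbb E_\Gamma[z'\mid\text{first state}],$$
and symmetrically for $p'$. By (5) and Jensen's inequality,
$$m\lesssim kH,\qquad \mathbb E\Phi(p)+\mathbb E\Phi(p')\lesssim H.\tag{7}$$

If $m>1/2$, then $H\gtrsim\Phi(m)\gtrsim1$. The independent coupling then proves (4), since its divergence is at most $H+\log(3sk)$. So assume $m\le1/2$.

**Large deviations use the independent component.** Let $\tilde\gamma=\gamma_1/(1-m)$. Its marginals $\tilde\alpha,\tilde\alpha'$ are at most $3\nu$. The measure
$$\gamma=(1-2m)\tilde\gamma+(p\nu)\otimes\tilde\alpha'+\tilde\alpha\otimes(p'\nu)$$
has first marginal $(1-m)\tilde\alpha+p\nu=\alpha$, and likewise second marginal $\alpha'$.

Write its first term as $g\Gamma$ and the sum of the other two as $\xi\Gamma$. Then $0\le g\le1+w\le3/2$ and $\int(1+w-g)\,d\Gamma=2m$. Convexity and $\varphi(g)\le(g-1)^2$ give
$$\mathrm{KL}(\gamma\|\Gamma)=\int\varphi(g+\xi)\,d\Gamma\le\int(g-1)^2\,d\Gamma+\int\xi\log(2+\xi)\,d\Gamma .$$
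The first integral is at most $2\int w^2\,d\Gamma+6m$. For the second, note that $\xi\Gamma\le3(p+p')\,\nu\otimes\nu$ and
$$2+\xi\le2+9sk(p+p')\le9s(1+p+p')^k.$$
It is therefore at most $6m\log(9s)+3k\,\mathbb E_{\nu\otimes\nu}\Phi(p+p')$. Now (6) and (7) prove (4). $\square$

**Lemma 4.** *Let $\ell\ge2$ and $\delta=1/(4\ell)$. Suppose a sub-probability measure $\mu$ on pairs from an $n$-element set satisfies $\mu(A\times A')\ge p>0$ whenever $|A|,|A'|\ge\delta n$. Then there is an $\ell$-expander on at least $3n/4$ of these elements, with edges from the support of $\mu$ and neighborhoods of size at most $25\ell/p$.*

*Proof.* Draw $\lceil2n/p\rceil$ independent edges from $\mu$, drawing nothing with the missing probability. A given pair $A,A'$ as above receives no edge with probability at most $e^{-2n}$. There are at most $4^n$ pairs, so some outcome joins them all.

Delete the vertices of degree above $24\ell/p$, of which there are fewer than $\delta n$. In the remaining graph, the neighborhood of any set of size at least $\delta n$ misses fewer than $\delta n$ vertices.

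Let $Z$ be a largest set with $|Z|\le2\delta n$ and $|\mathcal N(Z)|\le\ell|Z|$. If $|Z|\ge\delta n$, then $|\mathcal N(Z)|>(1-2\delta)n>n/2\ge\ell|Z|$, a contradiction. So $|Z|<\delta n$. Delete $Z$, leaving at least $3n/4$ vertices.

A nonempty set $V$ of size below $\delta n$ now expands by a factor of at least $\ell$, since otherwise $Z\cup V$ would contradict maximality. The neighborhood of any larger set misses at most a $1/\ell$ fraction of the vertices. $\square$

*Proof of Lemma 2.* For a pair of points in $\Omega^D$, call a coordinate a *jump* if its pair of states lies outside the supports of $W$ and $\Sigma$. Under $\Gamma$, a jump has probability at most $1/(3sk)$. Call the pair *typical* if it has at most $D/(sk)$ jumps and each endpoint has at most $2D/k$ ports. This notion is symmetric in the two points.

Let $p=\frac12(4\ell)^{-2\Lambda}$. By the law of large numbers, we can choose $D$ so that atypical pairs have $\Gamma^{\otimes D}$-mass at most $p$. By Lemma 3, the restriction of $\Gamma^{\otimes D}$ to typical pairs satisfies the hypothesis of Lemma 4. This gives an $\ell$-expander $G$ with typical edges and neighborhoods of size at most $25\ell/p\le(s+1)^{C_\ell k}$.

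For $j\in[D]$ and $u\in[q]$, let $A_{j,u}$ consist of the vertices whose $j$th coordinate is in block $u$. Property 1 holds because $G$ contains at least three quarters of $\Omega^D$.

For Property 2, fix a vertex and $s$ neighbors. In a coordinate that is not a jump, a neighbor can change the block only if the vertex has a port $(u,v,1)$ there. The change is then from $u$ to $v$, regardless of the neighbor. Such changes account for at most $4D/k$ sets in total. The jumps of all $s$ neighbors account for at most $2D/k$ more. There are $qD$ sets, so the fraction is at most $6/(kq)$. $\square$

### B.3 Proofs of Risk Bounds

Let $V$ and $E$ be the error sets of a student $h$ and its teacher $f$. The difference $\mathbf 1[h\ne f]-\mathbf 1[y\ne f]$ is $0$ outside $V$, is $1$ on $V\setminus E$, and is at least $-1$ on $V\cap E$. Since $r_\sigma(y)\le\rho$, the inequality $J(h)\le J(y)$ implies
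$$P(V)-2P(V\cap E)+\lambda r_\sigma(h)\le\lambda\rho.\tag{8}$$

**Proof of Theorem 1.** Put $\beta=(c+4)b/3$ and $\beta'=(2c+2)b/3$, so that $2b<\beta<\beta'<cb$. Condition 1 gives the hypothesis of Lemma 1 with $\psi=cb/\beta'-1$. Take the sampler of that lemma and $\lambda=2L/\kappa$.

If $y$ is constant on $\mathcal N(x)$ and $V$ separates $x$ from a neighbor, then $h$ differs on the two points. Thus $r_\sigma(\mathbf 1_V)\le r_\sigma(h)+\rho$, and (8) gives
$$P(V)-2P(V\cap E)+\lambda r_\sigma(\mathbf 1_V)\le2\lambda\rho.$$
If $P(V)\le\beta$, the left side is at least $P(V)$ by Lemma 1. Otherwise it is at least $P(V)-2b\ge(1-2b/\beta)P(V)$. In both cases $P(V)=O(\rho L)$. $\square$

**Proof of Theorem 2.** Set
$$\ell=16\max\Big\{c,\frac1{1-bc}\Big\},\qquad \Delta_0=400\ell^3,\qquad k=\Big\lfloor\frac{L}{2C_\ell}\Big\rfloor.$$
Every $(\ell/16)$-expander satisfies Condition 1. By Property 1 of Lemma 2, at least half of the sets in $\mathcal A$ have measure at least $1/(2q)$.

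*The space for (a).* Take $G$ from Lemma 2 with $q=\lceil\max\{3/b,\ 72\Delta_0/(\rho k)\}\rceil$. Apply Lemma 4 to the uniform measure on pairs from $\lceil2\Delta_0/\rho\rceil$ elements. This gives an $\ell$-expander $G'$ with neighborhoods of size at most $\Delta_0$ and
$$\Delta_0/\rho\le|G'|\le3\Delta_0/\rho.$$
Let $P$ be uniform on $\mathcal X=G\times G'\times\{0,1\}$, with
$$\mathcal N(v,z,i)=\mathcal N(v)\times\mathcal N(z)\times\{0,1\}.$$
For $L_0$ large enough, $k\ge1$ and neighborhoods have size at most $2\Delta_0(s+1)^{L/2}\le\Delta$.

The candidate labelings are indexed by a vertex $z^*\in G'$ and bits $(\omega_v)_{v\in G}$. We set $y=1$ on the points $(v,z^*,\omega_v)$ and $y=0$ elsewhere. Every non-robust point has $z\in\mathcal N(z^*)$, so Condition 2 holds.

*Expansion.* Consider $V\subseteq G\times G'$. Call $z\in G'$ *full* if the slice of $V$ at $z$ has a neighborhood in $G$ of measure at least $1-1/\ell$. All other slices expand by a factor $\ell$. If they carry half of $V$, then $P(\mathcal N(V))\ge\ell P(V)/2$. Otherwise the full $z$ have measure at least $P(V)/2$, and expansion in $G'$ gives
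$$P(\mathcal N(V))\ge(1-1/\ell)\min\{\ell P(V)/2,\ 1-1/\ell\}.$$
So $G\times G'$ is an $(\ell/4)$-expander.

Replacing each vertex by one or two adjacent twins changes measures by a factor of at most $2$. It therefore divides the expansion parameter by at most $4$. Both $\mathcal X$ and class $0$ arise from $G\times G'$ in this way, and class $1$ is a copy of $G$. Condition 1 thus holds globally and within each class.

*Comparing penalties.* Fix a sampler. Let $I$ be the probability that $S(x)$ contains a point whose $G$-coordinate differs from that of $x$. Draw $z^*$ and the bits uniformly.

Consider such a pair $x=(v,z,i)$ and $x'$. With probability $1/|G'|$ we have $z^*=z$, and then $y(x)$ is a fair bit independent of $y(x')$. Hence some candidate $y$ satisfies
$$r_\sigma(y)\ge\frac{I}{2|G'|}\ge\frac{\rho I}{6\Delta_0}.$$

For $A\in\mathcal A$, let $g_A(v,z,i)=\mathbf 1_A(v)$. By Property 2, the average of $r_\sigma(g_A)$ is at most $6I/(kq)$. So some $A$ of measure at least $1/(2q)$ satisfies
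$$r_\sigma(g_A)\le\frac{12I}{kq}\le r_\sigma(y).$$
Put $f_0=g_A$. At least half of its support has true label $0$, so
$$\frac1{4q}\le R(f_0)\le\frac4{3q}+\rho\le b.$$
With teacher $f_0$, we have $J(f_0)\le\lambda r_\sigma(y)<J(y)$ for every $\lambda\ge0$. Since $1/q=\Omega(\min\{1,\rho L\})$, this proves (a).

*Part (b).* Take $\mathcal X=G$ with $q=\lceil3/b\rceil$, and $y\equiv0$. The same averaging gives $f_0=\mathbf 1_A$ with $1/(2q)\le R(f_0)\le b$ and $r_\sigma(f_0)\le12/(kq)$. Comparing each iterate with its predecessor in (1) gives
$$d(f_t,f_{t-1})\le\lambda r_\sigma(f_{t-1})-\lambda r_\sigma(f_t).$$
Summing over $t$ yields $d(f_T,f_0)\le12\lambda/(kq)$. If $\lambda\le k/48$, then $R(f_T)\ge1/(4q)$ for every $T$. $\square$

**Proof of Theorem 3.** Consider an epoch whose teacher $f$ has an error set $E$ of mass at most $b$. Let $V_t$ be the error set of $h_t$.

*Regret.* Let $q_t(x)$ be the fraction of the weight $w_x$ that lies on neighbors where $h_t$ differs from $h_t(x)$. The penalty at $x$ in step $t$ is $r_t(x)=1-(1-q_t(x))^s$. For $0\le q\le1$,
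$$\log(1+sq)\le2\log(1+s)\,\big(1-(1-q)^s\big).$$
For $s=1$ this follows from $\log(1+q)\le q$. For $s\ge2$, the left side is at most $\log(1+s)\min\{sq,1\}$, while $1-(1-q)^s\ge(1-1/e)\min\{sq,1\}$.

The total weight at $x$ starts at most $\Delta$ and grows by a factor $1+sq_t(x)$ in step $t$. Comparing it with the final weight of any one neighbor $x'$ gives
$$\sum_{t=1}^K\mathbf 1[h_t(x)\ne h_t(x')]\le L+2\sum_{t=1}^Kr_t(x).\tag{9}$$

*A fractional matching.* Every $E'\subseteq E$ satisfies $P(\mathcal N(E'))\ge cP(E')$. By max-flow min-cut, there are weights $\mu(x,x')\ge0$, supported on pairs with $x'\in E\cap\mathcal N(x)$, such that
$$\sum_{x'}\mu(x,x')\le P(x),\qquad \sum_x\mu(x,x')=cP(x')\quad(x'\in E).$$
Their total is $cR(f)$.

If $x$ is robust for $y$, then $\mathbf 1[h_t(x)\ne h_t(x')]\ge\mathbf 1_{V_t}(x')-\mathbf 1_{V_t}(x)$. The remaining pairs have weight at most $\rho$. Therefore
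$$\sum_{x,x'}\mu(x,x')\,\mathbf 1[h_t(x)\ne h_t(x')]\ge cP(V_t\cap E)-P(V_t)-\rho.\tag{10}$$

*Contraction.* Let $\bar R$, $\bar e$ and $\bar r$ be the averages over the epoch of $P(V_t)$, $P(V_t\cap E)$ and $\mathbb E_Pr_t$. Inequalities (9) and (10) give the first bound below, and (8) gives the second:
$$c\bar e-\bar R-\rho\le\frac{cL}{K}R(f)+2\bar r,\qquad \bar R-2\bar e+\lambda\bar r\le\lambda\rho.$$
Add $2/c$ times the first to the second. Since $\lambda\ge4/c$,
$$\Big(1-\frac2c\Big)\bar R\le\frac{2L}{K}R(f)+\Big(\lambda+\frac2c\Big)\rho.$$
By the choice of $K$, this gives $\bar R\le(R(f)+\rho^*)/4$.

Wherever the plurality vote is wrong, at least half of the students are wrong. The next teacher therefore has risk at most $2\bar R\le(R(f)+\rho^*)/2\le b$. Induction over epochs completes the proof. $\square$

**Proof of Theorem 4.** Set
$$\ell=\max\Big\{2c,\frac1b,\frac1{1-bc}\Big\},\qquad B=\lceil\lambda_0(\ell+1)s\rceil+1,\qquad K'=\Big\lfloor\frac{\log(\Delta/3)}{\log B}\Big\rfloor .$$
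For $L_0$ large enough, $K'\ge1$ and $K'=\Omega(L)$. Let $n=\lceil T/K'\rceil$.

*The instance.* Take a path $x_0,\dots,x_n$ with $P(x_j)$ proportional to $\ell^{-j}$, and let $y\equiv0$. For each ordered pair $(x,x')$ of consecutive path points, add $B^{K'}-1$ points of mass zero that are adjacent only to $x$. Together with $x'$ they form a *group*, listed with $x'$ first. Neighborhoods have size at most $2B^{K'}+1\le\Delta$.

We check Condition 1. It is trivial for sets of mass zero. A set containing $x_0$ has mass at least $1-1/\ell\ge bc$. If the first path point in a set is $x_j$ with $j\ge1$, the set has mass at most $2P(x_j)$, and its neighborhood has mass at least $\ell P(x_j)$.

Let $f_0$ label $x_0$ by $0$ and the other path points by $1$, with each group copying its first member. Then $R(f_0)\le1/\ell\le b$.

*The students.* Write $t=(j-1)K'+i$ with $1\le i\le K'$. Define $h_t(x_l)=\mathbf 1[l\ge j]$. In the two groups of the edge $\{x_{j-1},x_j\}$, the first $B^{K'-i}$ members copy the first member, and the rest take the opposite label. All other groups copy their first member. Step $t$ uses the class $\{y,h_t\}$.

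We show by induction that step $t$ returns $h_t$. Before this step, the first $B^{K'-i+1}$ members of each of the two groups have always received identical labels. By locality, each is sampled with probability at most $s/B^{K'-i+1}$.

The only points of positive mass with a neighbor that disagrees under $h_t$ are $x_{j-1}$ and $x_j$. Their disagreeing neighbors are the first $B^{K'-i}$ members of these groups. Hence
$$\lambda r_\sigma(h_t)\le\lambda_0(\ell+1)P(x_j)\,\frac sB<P(x_j)\le R(h_t).$$
All earlier models label $x_j,\dots,x_n$ by $1$, so the teacher $f$ does too. This gives $d(y,f)-d(h_t,f)=R(h_t)$. Therefore $J(h_t)<J(y)$, as claimed.

After $T$ steps, $x_n$ has only ever received the label $1$. The output has risk at least $P(x_n)\ge\ell^{-n}/2\ge e^{-C(1+T/L)}$. $\square$
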